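# Mathematical Programs with Equilibrium Constraints: The dimension and the volume of the feasible set

Claude

*Autonomous unpublished manuscript*

**Abstract**

By the KKM Lemma, an upper semicontinuous, properly quasimonotone equilibrium constraint on a convex body in $\mathbb R^m$ has a feasible point. We ask how large the feasible set must be when the KKM condition holds with a margin $\alpha\in(0,1)$. Every continuous variational inequality, relaxed by the relative tolerance $\alpha$, has such a margin. We show that the least possible topological dimension of the feasible set is $m-\lfloor m/q\rfloor$, where $q$ is the largest integer with $\alpha>1-1/q$. On a simplex it is $\lceil\alpha(m+1)\rceil-1$. If the feasible set is convex and $\alpha>1/2$, it has interior points, and on a simplex we determine its least possible volume.

**Keywords:** Equilibrium constraints, KKM Lemma, properly quasimonotone, covering dimension, Urysohn width, Borsuk-Ulam theorem.

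## 1 Introduction

Consider a program

$$\text{MPEC:}\qquad \min_{x,y}\ h(x,y)\quad\text{s.t.}\quad x\in X,\quad y\in H(x),\quad f(x,y,t)\ge 0\quad\forall t\in H(x), \tag{1}$$

with $X\subset\mathbb R^n$ and $H(x)\subset\mathbb R^m$. Lin and Still [10] use the KKM Lemma to prove that (1) is feasible when $f(x,\cdot,\cdot)$ is properly quasimonotone, under suitable continuity and coercivity conditions (see also [2] and [7]). In connection with a one-dimensional example, they remark that $f(x,y,y)=0$ typically gives isolated solutions $y$, while $f(x,y,y)>0$ gives interior points.

We study what lies between these two cases. Proper quasimonotonicity requires that a convex combination $y=\sum_j\lambda_jv_j$ satisfy at least one of the constraints indexed by the $v_j$. Suppose that the satisfied constraints always carry a total weight greater than $\alpha>0$. How large must the feasible set be?

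For upper semicontinuous $f$ and a convex body $H(x)$, the answers are as follows.

- The least possible dimension of the set of feasible $y$ is $0$ for $\alpha\le\frac12$. It is $\lceil m/2\rceil$ for $\frac12<\alpha\le\frac23$, it is $\lceil 2m/3\rceil$ for $\frac23<\alpha\le\frac34$, and so on (Theorem 1).
- On a simplex the least dimension is $\lceil\alpha(m+1)\rceil-1$ (Theorem 2). This gives a sharp quantitative form of the KKM Lemma (Corollary 1).
- A convex feasible set has interior points if $\alpha>\frac12$, but need not have any if $\alpha=\frac12$. On a simplex we find its least volume (Theorem 3).

If $X$ is a convex body and $H$ is continuous, the dimension bounds increase by $n$ for the set of feasible pairs $(x,y)$. For fixed $x$, they come with width estimates that involve no modulus of continuity.

Earlier lower bounds for the dimension of solution sets rest on free parameters [5] or on set-valued maps with high-dimensional values [4]. We know of none derived from a KKM condition. Our proofs use the equivariant method developed for Tverberg's theorem [1], [11]. The closest earlier result is Karasev's Tverberg theorem for maps into spaces of given dimension [9]. The device of replicating vertices and passing to a large prime, used for Theorem 2, also appears in [6].

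Section 2 defines the margin and compares it with familiar conditions. Section 3 states the assumptions and constructs the extremal examples. Section 4 proves the lower bounds. The tools from topology and convex geometry are collected in the Appendix.

## 2 Comparison between the KKM conditions

Let $K\subset\mathbb R^m$, $m\ge1$, be a convex body, *i.e.*, a compact convex set with interior points. For $\psi:K\times K\to\mathbb R$ the feasible set is

$$M=\{y\in K\mid \psi(y,t)\ge0\ \ \forall t\in K\}.$$

Throughout, $0\le\alpha<1$ and $\beta=1-\alpha$.

**Definition 1.** The function $\psi$ has *margin* $\alpha$ if every convex combination $y=\sum_j\lambda_jv_j$ of points $v_j\in K$ satisfies

$$\sum_{j:\ \psi(y,v_j)\ge0}\lambda_j>\alpha .$$

Margin $0$ is proper quasimonotonicity as defined in [10]. A function with margin $\alpha$ also has every smaller margin.

**Lemma 1** *Suppose that $t\to\psi(y,t)$ is convex and*

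$$\psi(y,y)\ge\alpha\,\psi(y,t)\qquad\forall y,t\in K. \tag{2}$$

*Then $\psi$ has margin $\alpha$.*

**Proof.** Taking $t=y$ gives $\psi(y,y)\ge0$. Let $J$ be the set of indices with $\psi(y,v_j)\ge0$, and suppose that $\sum_{J}\lambda_j\le\alpha$. Then some index outside $J$ has positive weight, so

$$\psi(y,y)\le\sum_j\lambda_j\psi(y,v_j)<\sum_{j\in J}\lambda_j\psi(y,v_j).$$

The right-hand side is $0$ if $J$ is empty, and at most $\alpha\max_{J}\psi(y,v_j)$ otherwise. In both cases it is at most $\psi(y,y)$, a contradiction. □

The lemma covers three situations.

**Positive diagonal.** If $\psi$ is convex in $t$, $\psi\le1$ and $\psi(y,y)\ge\alpha$, then (2) holds. Up to scaling, this includes the example in [10] mentioned above.

**Variational inequalities with relative tolerance.** For any continuous $F:K\to\mathbb R^m$, put

$$\psi(y,t)=\beta\langle F(y),t\rangle+\alpha\max_{v\in K}\langle F(y),v\rangle-\langle F(y),y\rangle . \tag{3}$$

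Then $\psi(y,y)=\alpha\max_t\psi(y,t)$, so $\psi$ has margin $\alpha$. The set $M$ consists of the $y\in K$ with

$$\max_{t\in K}\langle F(y),y-t\rangle\le\alpha\max_{v,t\in K}\langle F(y),v-t\rangle .$$

No monotonicity of $F$ is needed.

**Weighted KKM coverings.** Write the points of an $m$-simplex $\Delta_m$ in barycentric coordinates $y=(y_0,\dots,y_m)$, and denote its vertices by $e_i$. Let $Q_0,\dots,Q_m\subset\Delta_m$ be closed sets with

$$\sum_{i:\ y\in Q_i}y_i>\alpha\qquad\forall y\in\Delta_m . \tag{4}$$

For $\alpha=0$ this is the hypothesis of the classical KKM Lemma. Put $\theta_i(y)=\operatorname{dist}(y,Q_i)$ and

$$\psi(y,t)=\sum_i\theta_i(y)\,(y_i-\beta t_i). \tag{5}$$

Since $\min_i\theta_i(y)=0$, this is (3) with $F=-\theta$. If $y\in\bigcap_iQ_i$, then $\psi(y,\cdot)=0$. Otherwise (4) gives

$$\min_t\psi(y,t)\le\max_i\theta_i(y)\Big(\sum_{i:\ y\notin Q_i}y_i-\beta\Big)<0 .$$

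Hence $M=\bigcap_iQ_i$.

## 3 The feasible sets and preliminaries

For the program (1) we write

$$M(x)=\{y\in H(x)\mid f(x,y,t)\ge0\ \ \forall t\in H(x)\},\qquad M^0=\{(x,y)\mid x\in X,\ y\in M(x)\}.$$

**Assumption (A).** The set $X\subset\mathbb R^n$ is a convex body. The map $H$ is continuous and its values are convex bodies in $\mathbb R^m$. The function $f$ is upper semicontinuous (usc), and $f(x,\cdot,\cdot)$ has margin $\alpha$ on $H(x)$ for each $x\in X$.

We allow $n=0$. Then $X$ is a point and we have a single problem $(K,\psi)$.

By $\dim$ we mean covering dimension. Let $\|\cdot\|_K$ be the norm with unit ball $K-K$, in which $K$ has diameter $1$. The *Urysohn width* of a nonempty compact set $M\subset K$ is

$$w_d(M)=\inf_\pi\ \max\{\|y-y'\|_K\mid y,y'\in M,\ \pi(y)=\pi(y')\},$$

where $\pi$ runs over the continuous maps from $M$ into compact metric spaces of dimension at most $d$. For $M(x)$ we always take $K=H(x)$. A positive value of $w_d(M)$ implies $\dim M>d$, and it measures the scale on which this is visible.

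**Lemma 2** *Let (A) hold. Then $M^0$ is compact. There is a continuous map $\tau(x,y,t)\in H(x)$, defined for $x\in X$ and $y,t\in H(x)$, such that*

$$z,t\in H(x),\quad y=\alpha z+\beta t,\quad \tau(x,y,t)=t\qquad\Longrightarrow\qquad y\in M(x). \tag{6}$$

*Moreover, $M(x)$ meets $\alpha z+\beta H(x)$ for every $z\in H(x)$.*

**Proof.** Let $P_x$ be the Euclidean projection onto $H(x)$. The graph of $H$ is compact and $(x,v)\to P_xv$ is continuous. The sets

$$O_v=\{(x,y)\in\operatorname{graph}H\mid f(x,y,P_xv)<0\},\qquad v\in\mathbb R^m,$$

are relatively open, and their union is $O=\operatorname{graph}H\setminus M^0$. So $M^0$ is compact.

Take a locally finite partition of unity $\{\chi_v\}$ on $O$ subordinate to this cover. Put

$$\sigma(x,y)=\sum_v\chi_v(x,y)P_xv,\qquad \rho(x,y)=\min\{1,\operatorname{dist}((x,y),M^0)\},$$

with $\rho=1$ if $M^0$ is empty. Define $\tau=t+\rho\,(\sigma-t)$ for $(x,y)\in O$, and $\tau=t$ otherwise. This map is continuous because $\sigma$ is bounded.

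Suppose that the premise of (6) holds with $y\notin M(x)$. Then $t=\sigma(x,y)$, and

$$y=\alpha z+\beta\sum_v\chi_v(x,y)P_xv .$$

In this convex combination only the constraint indexed by $z$ can be satisfied. This contradicts Definition 1.

The last statement follows from Brouwer's theorem applied to $t\to\tau(x,\alpha z+\beta t,t)$. □

The following examples will turn out to be extremal.

**Example 1.** Let $1\le k\le m$ and $\alpha=k/(m+1)$. Denote the $k$-th largest coordinate of $y\in\Delta_m$ by $y_{[k]}$, and put $Q_i=\{y\mid y_i\ge y_{[k]}\}$.

The $k$ largest coordinates have a sum greater than $\alpha$ unless $y$ is the barycenter, which lies in all $Q_i$. So (4) holds. The feasible set of (5) consists of the points whose smallest coordinate occurs at least $m+2-k$ times. It is a polyhedron of dimension $k-1$.

**Example 2.** Let $q\ge1$, $p=\lfloor m/q\rfloor$ and $K=(\Delta_q)^p\times[0,1]^{m-pq}$. Let $\psi_0$ be the function of Example 1 on $\Delta_q$ with $k=q$. Put

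$$\psi(y,t)=\sum_{a=1}^p\psi_0(y^a,t^a),$$

where $y^a,t^a$ are the components in the $a$-th simplex. This function has the form (3) with $\alpha=q/(q+1)$.

Since $\min_{t^a}\psi_0(y^a,t^a)\le0$, a point $y$ is feasible if and only if every $y^a$ is feasible for $\psi_0$. So $M$ is a polyhedron of dimension $m-p$.

**Example 3.** Let $\alpha\ge\frac12$. Divide the indices $0,\dots,m$ into blocks. All blocks are pairs $(i,i')$, except for one triple $(i,i',i'')$ if $m$ is even. For each block put

$$\ell_i(y)=\alpha y_i-\beta y_{i'}+\frac{\beta^2}{\alpha}y_{i''},\qquad \ell_{i'}(y)=\alpha y_{i'}-\beta y_i-\beta y_{i''},$$

omitting the terms in $y_{i''}$ for a pair. On $\Delta_m\times\Delta_m$ define the concave function

$$\psi(y,t)=\min_l\{\ell_l(y)+1-t_l\},$$

where $l$ runs over the first two indices of all blocks. Its feasible set is $M=\{y\in\Delta_m\mid\ell_l(y)\ge0\ \forall l\}$.

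We check that $\psi$ has margin $\alpha$. Let $y=\sum_j\lambda_jv_j$, fix a block, and let $s$ be the sum of the coordinates of $y$ in it. Since

$$\alpha\ell_i(y)+\beta\ell_{i'}(y)=(2\alpha-1)y_i\ge0, \tag{7}$$

at most one index $l$ of the block has $\ell_l(y)=-\varepsilon<0$. From $\ell_l(y)\ge y_l-\beta s$ we get $0\le y_l\le\beta s-\varepsilon$. The points $v_j$ whose $l$-th coordinate exceeds $1-\varepsilon$ therefore have total weight at most

$$\frac{\beta s-\varepsilon}{1-\varepsilon}<\beta s .$$

Summing over the blocks shows that the violated constraints have weight less than $\beta$, as required.

For $\alpha=\frac12$, relation (7) shows that $M$ lies in a hyperplane. For $\alpha>\frac12$, the set $M$ is a simplex. Each pair contributes the vertices $(\alpha,\beta)$ and $(\beta,\alpha)$, and the triple contributes $(\alpha,\beta,0)$, $(\beta,\alpha,0)$ and $(0,\beta,\alpha)$. Taking the determinant gives

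$$\frac{\operatorname{vol}M}{\operatorname{vol}\Delta_m}=c_m(\alpha):=\begin{cases}(2\alpha-1)^{(m+1)/2},& m\text{ odd},\\ \alpha\,(2\alpha-1)^{m/2},& m\text{ even}.\end{cases} \tag{8}$$

**Remark.** A positive diagonal alone does not bound the volume from below. Take $\psi$ from Example 1 with $k=m$, and put

$$\psi_\varepsilon(y,t)=\frac{\psi(y,t)+\varepsilon}{\sum_i\theta_i(y)y_i+\varepsilon}.$$

This function is continuous and affine in $t$. It satisfies $\psi_\varepsilon\le1$ and $\psi_\varepsilon(y,y)\ge m/(m+1)$. As $\varepsilon\downarrow0$, its feasible sets decrease to a set of volume zero. The width estimates below hold uniformly in $\varepsilon$.

## 4 Dimension and volume of the feasible sets

Lemma 2 provides a feasible point in $\alpha z+\beta K$ for each $z\in K$. If the feasible set has small dimension, many different points $z$ must lead to the same feasible point. The next lemma makes this precise.

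Let $r$ be an odd prime, $q\ge1$ and $I=\{1,\dots,q\}\times\mathbb Z_r$. The generator of $\mathbb Z_r$ acts on arrays indexed by $I$ through $(y_{aj})\to(y_{a,j-1})$. Free representations and equivariant maps are defined in the Appendix.

Call a continuous map $\pi:M^0\to W$ *$d$-admissible* if $W$ is a compact metric space with $\dim W\le n+d$, and if $\pi(x,y)=\pi(x',y')$ implies $x=x'$. Here $d\ge-1$ is an integer.

**Lemma 3** *Let (A) hold, let $x_0\in\operatorname{int}X$ and $K=H(x_0)$, and let $\pi$ be $d$-admissible. Let $U,U'$ be free representations of $\mathbb Z_r$ with*

$$\dim U>\dim U'+qrd+qn+2. \tag{9}$$

*Let $z:U\to K^I$ and $\gamma:U\to U'$ be equivariant. Then there are a unit vector $u\in U$ with $\gamma(u)=0$ and points*

$$y_{aj}\in M(x_0)\cap\big(\alpha z_{aj}(u)+\beta K\big)$$

*such that, for each $a$, the value $\pi(x_0,y_{aj})$ does not depend on $j$.*

**Proof.** Let $U_1$ be the space of arrays $\eta\in(\mathbb R^n)^I$ with $\sum_j\eta_{aj}=0$ for all $a$. It is a free representation of dimension $q(r-1)n$. Put $V=U\oplus U_1$ and $D=n+d$. We have $D\ge0$ because $M^0\neq\emptyset$, and (9) gives

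$$\dim V>\dim U'+qrD+2. \tag{10}$$

Choose $\varepsilon>0$ such that $X$ contains the closed $\varepsilon$-ball about $x_0$. Let $B$ be a closed ball about $0$ containing all sets $H(x)$, and put $C=B^I$. For $w=(u,\eta)$ in the unit sphere $S(V)$, for $c\in C$ and for $i\in I$, define

$$x_i=x_0+\varepsilon\eta_i,\qquad t_i=P_{x_i}c_i,\qquad y_i=\alpha P_{x_i}z_i(u)+\beta t_i,\qquad T_i(w,c)=\tau(x_i,y_i,t_i).$$

The map $T:S(V)\times C\to C$ is equivariant. Consider the compact invariant set

$$Z=\{(w,c)\mid T(w,c)=c,\ \gamma(u)=0\}.$$

On $Z$ we have $c_i\in H(x_i)$, hence $t_i=c_i$, and (6) gives $(x_i,y_i)\in M^0$. So $\Pi=(\pi(x_i,y_i))_{i\in I}$ is an equivariant map from $Z$ to $W^I$.

Suppose that $\Pi(Z)$ contains no fixed point of the group action. By Lemma 4, $\dim\Pi(Z)\le qrD$. Choose $s$ with $qrD\le2s-1\le qrD+1$. Lemma 5, composed with $\Pi$, gives an equivariant map $Z\to S(\mathbb C^s)$. By Tietze's theorem and averaging over the group, it extends to an equivariant map $\Gamma:S(V)\times C\to\mathbb C^s$.

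By (10) we have $\dim(U'\oplus\mathbb C^s)<\dim V$. Lemma 7, applied to $T$ and $(\gamma,\Gamma)$, then gives a point of $Z$ at which $\Gamma=0$. This is impossible, since $|\Gamma|=1$ on $Z$.

Hence there is a point of $Z$ at which $\pi(x_{aj},y_{aj})$ does not depend on $j$. By admissibility, $\eta_{aj}$ does not depend on $j$ either, so $\eta=0$. Therefore $|u|=1$ and all $x_{aj}$ equal $x_0$. □

For an admissible map $\pi$ and $K=H(x_0)$, we write

$$\delta(\pi)=\max\{\|y-y'\|_K\mid y,y'\in M(x_0),\ \pi(x_0,y)=\pi(x_0,y')\}.$$

We can now prove the main result.

**Theorem 1** *Let (A) hold, and let $q\ge1$ be an integer with $\alpha>1-1/q$. Put $k=m-\lfloor m/q\rfloor$.*

(a) *We have $\dim M(x)\ge k$ for every $x\in X$, and $\dim M^0\ge n+k$.*

(b) *For every $x\in X$ and $0\le d<k$, we have $w_d(M(x))\ge\alpha-(1-1/q)$.*

(c) *If $q$ is the largest integer with $\alpha>1-1/q$, then for all $n$ and $m$ there is a constraint of the form (3) for which equality holds in (a).*

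**Proof.** Fix $x_0\in\operatorname{int}X$, put $K=H(x_0)$, and let $\pi$ be $d$-admissible with $d<k$. Thus $qd<(q-1)m$. We claim that

$$\delta(\pi)\ge\alpha-(1-1/q). \tag{11}$$

Let $U$ be the space of arrays $u\in(\mathbb R^m)^I$ whose row and column sums vanish:

$$\sum_ju_{aj}=0\quad\forall a,\qquad\qquad\sum_au_{aj}=0\quad\forall j .$$

This is a free representation of dimension $(q-1)(r-1)m$. Take $U'=\{0\}$ and fix a prime $r$ so large that (9) holds.

For $\Lambda>0$ put $z_{aj}(u)=P_{x_0}(\Lambda u_{aj})$. Let $h_K$ be the support function of $K$, and let $R=\max_{v\in K}|v|$. The projection satisfies $\langle\Lambda u_{aj}-z_{aj},v-z_{aj}\rangle\le0$ for all $v\in K$, so

$$\langle u_{aj},z_{aj}\rangle\ge h_K(u_{aj})-2R^2/\Lambda. \tag{12}$$

Take $u$ and $y_{aj}$ from Lemma 3. (For $q=1$ we have $U=\{0\}$, so the lemma shows that no such $\pi$ exists.) Put

$$h^+=\sum_{a,j}h_K(u_{aj}),\qquad h^-=\sum_{a,j}h_K(-u_{aj}).$$

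Since $K$ has interior points and $|u|=1$, the sum $h^++h^-$ is bounded below by a positive constant independent of $\Lambda$.

The column sums vanish, so sublinearity gives $h_K(-u_{aj})\le\sum_{b\ne a}h_K(u_{bj})$. Summing over $a$ and $j$ gives $h^-\le(q-1)h^+$, that is,

$$h^-\le(1-1/q)(h^++h^-). \tag{13}$$

The row sums vanish and $\|y_{aj}-y_{a0}\|_K\le\delta(\pi)$. Therefore

$$\sum_{a,j}\langle u_{aj},y_{aj}\rangle=\sum_{a,j}\langle u_{aj},y_{aj}-y_{a0}\rangle\le\delta(\pi)(h^++h^-).$$

On the other hand, $y_{aj}\in\alpha z_{aj}+\beta K$ and (12) yield

$$\sum_{a,j}\langle u_{aj},y_{aj}\rangle\ge\alpha h^+-\beta h^--\frac{2qrR^2}{\Lambda}=\alpha(h^++h^-)-h^--\frac{2qrR^2}{\Lambda}.$$

Compare the two estimates, divide by $h^++h^-$, use (13) and let $\Lambda\to\infty$. This proves (11).

If $\dim M^0<n+k$, the identity of $M^0$ is $(k-1)$-admissible and has $\delta=0$, contrary to (11). So $\dim M^0\ge n+k$. The statements about $M(x)$ follow by replacing $X$ with the single point $x$, so that $n=0$.

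For (c), maximality of $q$ means that $\alpha\le q/(q+1)$. Take $H(x)=K$ and $f(x,\cdot,\cdot)=\psi$ from Example 2, keeping the sets $Q_i$ and using the given $\beta$ in (5). Condition (4) still holds, so $M$ is unchanged. Thus $\dim M=k$ and $\dim(X\times M)=n+k$. □

For $\alpha\le\frac12$, a general convex body may thus contain only one feasible point. On a simplex, small margins already have an effect.

**Theorem 2** *Let (A) hold with $\alpha>0$, and let the values of $H$ be simplices. Put $k=\lceil\alpha(m+1)\rceil-1$.*

(a) *We have $\dim M(x)\ge k$ for every $x\in X$, and $\dim M^0\ge n+k$.*

(b) *For every $x\in X$ and $0\le d<k$, we have $w_d(M(x))\ge\alpha-\dfrac{d+1}{m+1}$.*

(c) *For all $n$, $m$ and $\alpha$ there is a constraint of the form (3) for which equality holds in (a).*

**Proof.** For an integer $d$, the inequality $d<k$ is equivalent to $(d+1)/(m+1)<\alpha$. As in the preceding proof, (a) and (b) follow once we show that every $d$-admissible $\pi$ satisfies

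$$\delta(\pi)\ge\alpha-\frac{d+1}{m+1}. \tag{14}$$

Identify $H(x_0)$ with $\Delta_m$. We use Lemma 3 with $q=1$ and drop the index $a$. Given an odd prime $r$, let $s$ be the least positive integer with

$$2s(m+1)>r(d+1)+n+1 .$$

Let $U$ be the space of complex arrays $(u_{il})$, $0\le i\le m$, $1\le l\le s$. The generator of $\mathbb Z_r$ acts on it by multiplication with $\omega=\exp(2\pi\sqrt{-1}/r)$. Let $U'$ be the space of vectors in $\mathbb R^{\mathbb Z_r}$ with sum zero. The choice of $s$ gives (9).

For $\zeta\in\mathbb C$ and $j\in\mathbb Z_r$ put

$$\phi_j(\zeta)=\max\{0,\ \operatorname{Re}(\omega^{-j}\zeta)-|\zeta|\operatorname{Re}\omega\}.$$

If $\zeta\ne0$, then exactly one or two of these numbers are positive. Define

$$b_j(u)=\Big(\sum_{l=1}^s\phi_j(u_{il})\Big)_{i=0}^m\in\mathbb R^{m+1}_+ .$$

Let $\mu_j(u)$ be the coordinate sum of $b_j(u)$, and let $\bar\mu(u)$ be the mean of the $\mu_j(u)$. Then $\bar\mu(u)>0$ for $u\ne0$.

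Put $\gamma=(\mu_j-\bar\mu)_j$. Let $z_j(u)$ be the point of $\Delta_m$ nearest to $|u|\,b_j(u)/\bar\mu(u)$, where this vector is read as $0$ for $u=0$. The maps $z$ and $\gamma$ are continuous and equivariant.

Take $u$ and the feasible points from Lemma 3, and denote the latter by $y^j$. Since $|u|=1$ and $\gamma(u)=0$, we have $z_j=b_j/\mu_j$. Let $A_j\subset\{0,\dots,m\}$ be the support of $z_j$, and write $y(A)=\sum_{i\in A}y_i$. From $y^j\in\alpha z_j+\beta\Delta_m$ we get

$$y^j(A_j)\ge\alpha\qquad\forall j .$$

Each index $i$ belongs to at most $2s$ of the sets $A_j$. So $\sum_jy^0(A_j)\le2s$, and $y^0(A_j)\le2s/r$ for some $j$. The linear function $y\to y(A_j)$ takes values in $[0,1]$ on $\Delta_m$. Hence

$$\delta(\pi)\ge\|y^j-y^0\|_{\Delta_m}\ge y^j(A_j)-y^0(A_j)\ge\alpha-\frac{2s}{r}.$$

As $r\to\infty$ through the primes, $2s/r\to(d+1)/(m+1)$. This proves (14).

For (c), take $F=0$ if $k=m$. Otherwise take the sets $Q_i$ of Example 1 with $k+1$ in place of $k$. They satisfy (4) for the given $\alpha$, and the feasible set of (5) has dimension $k$. □

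**Corollary 1** *Let $0<\alpha<1$, and let $Q_0,\dots,Q_m$ be closed subsets of $\Delta_m$ such that*

$$\sum_{i:\ y\in Q_i}y_i\ge\alpha\qquad\forall y\in\Delta_m .$$

*Then $\dim(Q_0\cap\dots\cap Q_m)\ge\lceil\alpha(m+1)\rceil-1$. The bound is attained for all $m$ and $\alpha$.*

**Proof.** Condition (4) holds with every $\alpha'<\alpha$. Apply Theorem 2 to (5) and let $\alpha'\uparrow\alpha$. Equality holds in Example 1 with $k=\lceil\alpha(m+1)\rceil$ if $\alpha\le m/(m+1)$, and for $Q_i=\Delta_m$ otherwise. □

We turn to convex feasible sets, for a fixed $x$. The set $M$ is convex if $\psi$ is quasiconcave in $y$ (*cf.* [10, Lemma 1(b)]).

**Theorem 3** *Let $K\subset\mathbb R^m$ be a convex body, let $\psi$ be usc with margin $\alpha>\frac12$, and let $M$ be convex.*

(a) *We have $M-M\supset(2\alpha-1)(K-K)$ and $\operatorname{vol}M\ge(\alpha-\frac12)^m\operatorname{vol}K$.*

(b) *If $K$ is a simplex, then $\operatorname{vol}M\ge c_m(\alpha)\operatorname{vol}K$, with $c_m(\alpha)$ as in (8). For all $m$ and $\alpha$, equality holds for a concave function $\psi$.*

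**Proof.** (a) By Lemma 2, $\alpha K\subset M-\beta K$. Therefore

$$\alpha(K-K)\subset(M-M)+\beta(K-K).$$

Comparing support functions gives the stated inclusion. In particular, $M$ has interior points. By Lemma 8,

$$4^m\operatorname{vol}M\ge\operatorname{vol}(M-M)\ge(2\alpha-1)^m\,2^m\operatorname{vol}K .$$

(b) By Lemma 2, $M$ contains points $p^i=\alpha e_i+\beta t^i$ with $t^i\in\Delta_m$. Their convex hull has relative volume $|\det(p^0,\dots,p^m)|$. The determinant estimate we need is of Ostrowski's type [12], and we include its proof.

The determinant is affine in each $t^i$. So its minimum over all choices of the $t^i$ is attained with $t^i=e_{\kappa(i)}$ for some self-map $\kappa$ of $\{0,\dots,m\}$. For this choice it is the product of

- one factor $\alpha$ for each index that lies on no cycle of $\kappa$, and
- one factor $\alpha^l-(-\beta)^l$ for each cycle of length $l$.

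The latter factor is at least $\alpha^l$ for odd $l$, and at least $\alpha^l(1-\beta^2/\alpha^2)^{l/2}$ for even $l$. Since $\alpha^2-\beta^2=2\alpha-1$, we obtain

$$\det(p^0,\dots,p^m)\ge\alpha^{m+1}\big(1-\beta^2/\alpha^2\big)^{\lfloor(m+1)/2\rfloor}=c_m(\alpha).$$

Equality holds in Example 3. □

**Remark.** Example 3 also shows that the threshold $\frac12$ cannot be lowered. We do not claim that the volume constant in (a) is best possible.

For saddle functions, every positive diagonal gives a volume bound. No lower bound on $\psi$ off the diagonal is required.

**Corollary 2** *Let $K\subset\mathbb R^m$ be a convex body and $0<\alpha<1$. Let $\psi$ be usc, concave in $y$ and convex in $t$, with $\psi\le1$ and $\psi(y,y)\ge\alpha$. Then*

$$\operatorname{vol}M\ge(\alpha/12)^m\operatorname{vol}K .$$

**Proof.** By Lemma 1, the function $\psi-\alpha$ has margin $0$. So Lemma 2 gives a point $\bar y$ with $\psi(\bar y,t)\ge\alpha$ for all $t$.

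The function $\psi+2$ has margin $(2+\alpha)/3$ and a convex feasible set $M'$. Theorem 3(a) gives $\operatorname{vol}M'\ge((1+2\alpha)/6)^m\operatorname{vol}K$.

By concavity, $(1-\lambda)\bar y+\lambda M'\subset M$ for $\lambda=\alpha/(2+\alpha)$. Finally, $\lambda(1+2\alpha)/6\ge\alpha/12$. □

**Remark.** The order $\alpha^m$ is correct. For $\alpha\le\frac12$, the function $\psi(y,t)=\alpha+\beta(y_0-t_0)$ on $\Delta_m$ has a feasible set of relative volume $(\alpha/\beta)^m\le(2\alpha)^m$.

## 5 Appendix

This section contains the auxiliary facts used in Section 4.

**Lemma 4** (*cf.* [8, Chapters III and VI]) *Let $A,B$ be nonempty compact metric spaces.*

(i) *Every subset of $A$ has dimension at most $\dim A$, and $\dim(A\times B)\le\dim A+\dim B$.*

(ii) *If $\dim A\le k$, then every continuous map from a closed subset of $A$ to the sphere $S^k$ extends to $A$.*

Let $r$ be an odd prime and $\omega=\exp(2\pi\sqrt{-1}/r)$. A map between spaces with $\mathbb Z_r$-actions is called *equivariant* if it is continuous and commutes with the actions.

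A *free representation* is a Euclidean space $V$ on which $\mathbb Z_r$ acts orthogonally, with $0$ as its only fixed vector. We write $S(V)$ for its unit sphere and $\dim V$ for its real dimension. Such a space is a sum of copies of $\mathbb C$ on which the generator acts by numbers $\omega^k\ne1$. On the space denoted by $\mathbb C^s$, the generator acts by $\omega$.

**Lemma 5** *Let $\mathbb Z_r$ act without fixed points on a compact metric space $Z$ with $\dim Z\le2s-1$. Then there is an equivariant map $Z\to S(\mathbb C^s)$.*

**Proof.** This is standard. Since $r$ is prime, $Z$ is covered by finitely many closed sets $A$, each having $r$ pairwise disjoint translates.

Suppose that the map has been defined on a closed invariant set $Z'$, initially empty. Extend it from $A\cap Z'$ to $A$ by Lemma 4, and then to the translates of $A$ by equivariance. Finitely many such steps define it on $Z$. □

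**Lemma 6** (*cf.* [3, Chapter II]) *Let $\mathbb Z_r$ act orthogonally on a sphere of positive dimension. If an equivariant self-map of the sphere is the identity on the fixed point set of the action, then its degree is congruent to $1$ modulo $r$.*

Lemma 6 yields the following combination of the theorems of Brouwer and Borsuk-Ulam.

**Lemma 7** *Let $V,V'$ be free representations with $\dim V'<\dim V$. Let $\mathbb Z_r$ act orthogonally on a Euclidean space $E$, and let $C\subset E$ be nonempty, compact, convex and invariant. For any equivariant maps*

$$T:S(V)\times C\to C,\qquad G:S(V)\times C\to V',$$

*there is a point $(w,c)$ with $T(w,c)=c$ and $G(w,c)=0$.*

**Proof.** Raise the complex coordinates of $V'$ to suitable positive integer powers and append zeros. This gives an equivariant map $\iota:V'\to V$ that vanishes only at $0$ and has its image in a proper subspace.

Let $P_C$ be the projection onto $C$, and choose $R>\max_{c\in C}|c|$. On the sphere

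$$\Sigma=\{(w,c)\in V\oplus E\mid\max\{|w|,|c|/R\}=1\}$$

define $\Phi(0,c)=(0,c)$ and, for $w\ne0$,

$$\Phi(w,c)=\Big(|w|\,\iota\big(G(w/|w|,P_Cc)\big),\ \ c-|w|\,T(w/|w|,P_Cc)\Big).$$

This map is equivariant, and its second component is nonzero when $|c|=R$. A zero of $\Phi$ with $|w|=1$ is a point of the required kind.

If $\Phi$ had no zero, radial projection would turn it into an equivariant self-map of $\Sigma$. This map is the identity on the set $w=0$, which contains all fixed points of the action. It is not surjective, so its degree is $0$. This contradicts Lemma 6. □

**Lemma 8** (Brunn-Minkowski and Rogers-Shephard, *cf.* [13]) *Every convex body $K\subset\mathbb R^m$ satisfies*

$$2^m\operatorname{vol}K\le\operatorname{vol}(K-K)\le\binom{2m}{m}\operatorname{vol}K\le4^m\operatorname{vol}K .$$
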